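# Prescribing the whole Steklov spectrum of a real scatterer in a disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse spectral problem for the Steklov eigenvalues of inverse scattering. The domain is a disk in the plane, the wavenumber is fixed, and the index of refraction is real, positive and equal to one near the boundary. We assume that the Dirichlet problems for the medium and for the empty disk are uniquely solvable. We prove that a real sequence is the Steklov spectrum of such a medium, with multiplicities, if and only if it is exponentially close to the spectrum of the empty disk. Each such sequence is attained by an infinite-dimensional family of media, possibly of high contrast, which agree with any given medium on any given compact subset of the disk. We also construct smooth media of arbitrarily small size and contrast that have exactly the Steklov eigenvalues of the empty disk.

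## 1. Introduction

Steklov eigenvalues were brought into inverse scattering by Cakoni, Colton, Meng and Monk [5]. One encloses a medium with index of refraction $n$ in an auxiliary domain $B$, typically a disk, and seeks the values $\lambda$ for which $\Delta u+k^2nu=0$ has a nonzero solution with $\partial_\nu u+\lambda u=0$ on $\partial B$. These values can be recovered from far field data at one wavenumber, so they have been proposed as a target signature. This has motivated finite element methods [1,17], among them the multigrid correction scheme of Zhang, Bi and Yang [20], which is our starting point. Behind that work lies the question of what the computed eigenvalues say about $n$. In particular, must they change when a scatterer is put into the empty disk?

The eigenvalues are, up to sign, those of the Dirichlet-to-Neumann operator, and the operator itself determines $n$ [2,4]. Much less is known about its spectrum. Monotonicity and numerical fitting give estimates for indices with few parameters [5,12,16]. In the radial case the eigenvalues, labelled by angular momentum, determine the coefficient; see [8,9] for stability and for the structure of such spectra. Lagacé and St-Amant [15] obtain the complete eigenvalue asymptotics, whose coefficients depend only on the medium near the boundary. For the Laplace equation, the disk is determined by its Steklov spectrum among smooth plane domains [11], although isospectral manifolds and plane domains exist [6,13]. Potentials with one-sided Fourier series, in the manner of Gasymov [10], give isospectral examples, but these are complex and violate $\operatorname{Im}n\ge0$.

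In this paper we answer the question for real positive indices that equal one near the boundary of a disk, at a wavenumber with no Dirichlet resonance. We prove three statements.

1. There are smooth indices $n\not\equiv1$, with $n-1$ arbitrarily small and of arbitrarily small support, all of whose Steklov eigenvalues equal those of the empty disk (Theorem 5.1).
2. A nonincreasing real sequence $(\lambda_i)$ is a Steklov spectrum if and only if $|\lambda_i-\lambda_i(1)|\le Ce^{-ci}$ for some $C,c>0$ (Theorem 5.2).
3. Any given scatterer can be given any such spectrum by adding smooth material around it, in an infinite-dimensional family of ways (Theorem 5.2). Here we have no bound on the contrast of the added material.

To our knowledge, neither the characterization nor the existence of a real invisible medium was known. Absorbing media and three dimensions are not treated.

The main difficulty concerns the mean of the $j$th pair of eigenvalues. To first order it depends only on the $j$th moment of the angular average of $n$, and moments cannot be prescribed freely. We use a second-order effect instead. A thin layer with angular frequency close to $j$ converts the $j$th eigenfunction into a slowly oscillating wave, which crosses the disk and is converted back. Infinitely many layers, accumulating at an interior circle, produce a convolution equation that we can invert.

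The use of the quadratic effect of oscillations is in the spirit of Nash [18]. Correcting an approximate spectrum by an openness argument goes back to Colin de Verdière [7], who prescribed finitely many eigenvalues. Fixed point constructions of media invisible to finitely many measurements appear in [3].

The facts about Bessel functions that we use are in [19]. We write $a\lesssim b$ for $a\le Cb$, with $C$ independent of the Fourier indices and of the small parameter $\varepsilon$. An *infinite-dimensional family* is the image of a ball in an infinite-dimensional normed space under a continuous injection into $L^\infty$.

## 2. Preliminary

Let $B\subset\mathbb R^2$ be the unit disk. Throughout, $k>0$ is fixed and $J_l(k)\ne0$ for all $l\in\mathbb Z$. Consider
$$\Delta u+k^2nu=0\ \text{ in }B,\qquad \partial_\nu u+\lambda u=0\ \text{ on }\partial B.\tag{2.1}$$
An *index* is a real $n\in L^\infty(B)$ with $\inf n>0$ and $n=1$ near $\partial B$. It is *nonresonant* if its Dirichlet problem in $B$ is uniquely solvable. Then the Dirichlet-to-Neumann operator $\Lambda_n$ is selfadjoint, and the eigenvalues $\lambda_1(n)\ge\lambda_2(n)\ge\cdots$ of (2.1) are those of $-\Lambda_n$.

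Let $\mathbb T$ be the circle with normalized measure. Put $e_l=e^{il\theta}$ and $\langle l\rangle=1+|l|$, and let $\Pi_L$ be the projection onto $V_L=\operatorname{span}\{e_l:|l|\le L\}$. Pairings $\langle\cdot,\cdot\rangle$ are bilinear, and transposes and symmetry refer to them.

In the coordinates $x=e^{-t+i\theta}$ we have $\partial_\nu=-\partial_t$, and the equation becomes
$$-u_{tt}-u_{\theta\theta}-k^2e^{-2t}u+Wu=0,\qquad W=k^2e^{-2t}(1-n).$$
For $W=0$ it has the solutions $f_le_l$ and $s_le_l$, where
$$f_l(t)=\frac{J_l(ke^{-t})}{J_l(k)},\qquad s_l(t)=\frac\pi2\big(Y_l(k)J_l(ke^{-t})-J_l(k)Y_l(ke^{-t})\big).$$
These functions are even in $l$ and entire in $t$. They satisfy $f_l(0)=s_l'(0)=1$, $s_l(0)=0$ and $s_l'f_l-s_lf_l'=1$. We write $f(t),s(t)$ for the corresponding Fourier multipliers, so that $\Lambda_1=-f'(0)$. As $l\to+\infty$, the Bessel series give
$$\begin{aligned}f_l&=e^{-lt}(1+O(1/l)),&f_l'&=(-l+O(1/l))f_l,\\ s_l&=\frac{e^{lt}}{2l}(1+O(1/l)),&s_l'&=(l+O(1/l))s_l.\end{aligned}\tag{2.2}$$
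The first line is uniform in $\operatorname{Re}t\ge0$, and the second is locally uniform in $\operatorname{Re}t>0$.

Define
$$d_l=s_l'-ls_l,\qquad A_l=s_lf_l,\qquad D_l=d_l\,(f_l'-lf_l).$$
Both $J_l$ and $Y_l$ satisfy $zC_l'+lC_l=zC_{l-1}$, and $J_lY_{l-1}-J_{l-1}Y_l=2/(\pi z)$. Therefore
$$D_l-k^2e^{-2t}A_{l-1}=R_l:=-\frac{ke^{-2t}J_{l-1}(ke^{-t})^2}{J_l(k)J_{l-1}(k)}.\tag{2.3}$$
For $t>0$ the sequence $R_l$ decays exponentially. So, locally uniformly in $t>0$,
$$A_l=\frac1{2|l|}+O(l^{-2}),\qquad D_l=\frac{k^2e^{-2t}}{2|l|}+O(l^{-2}).\tag{2.4}$$

**Lemma 2.1.** If $n$ is a nonresonant index, then $|\lambda_i(n)-\lambda_i(1)|\le Ce^{-ci}$ for some $C,c>0$.

**Proof.** Let $n=1$ for $|x|>r$, where $r<1$, and let $X=\Lambda_n-\Lambda_1$. By Green's formula, $\langle Xh,e_l\rangle$ is a constant times $\int_B(n-1)uf_le_l\,dx$, where $u$ is the solution with Dirichlet data $h$. It is therefore $O(r^{|l|}\|h\|_{L^2})$. By symmetry, $\|X-\Pi_LX\Pi_L\|\lesssim r^L$.

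The operators $\Lambda_1$ and $\Lambda_1+\Pi_LX\Pi_L$ agree on $V_L^\perp$, and their eigenvalues on $V_L$ are at most $L+C$. Hence their $i$th eigenvalues agree for $i\ge2L+C'$. Take $L=\lfloor i/3\rfloor$ and use the min-max principle. $\Box$

We encode the desired spectrum in an operator which need not come from a medium. A *model* is a real symmetric operator $\Sigma$ that commutes with $\theta\mapsto-\theta$, leaves some $V_L$ invariant, and satisfies
$$\Sigma\cos j\theta=\sigma_j^c\cos j\theta,\qquad\Sigma\sin j\theta=\sigma_j^s\sin j\theta\qquad(j>L),$$
where $\sigma_j^c+f_j'(0)$ and $\sigma_j^s+f_j'(0)$ decay exponentially. Enlarging $L$, we assume that $|\sigma_j^{c,s}-j|<1/8$ for $j>L$ and that the eigenvalues on $V_L$ are less than $L+1/8$.

The *low clusters* are the eigenspaces of $\Sigma|_{V_L}$. The *high clusters* are the spaces $\mathcal E_j$, $j>L$, with basis $\sqrt2\cos j\theta,\sqrt2\sin j\theta$. A general cluster is denoted by $\mathcal E_\gamma$.

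Put $X=\Sigma-\Lambda_1$ and $P(t)=f(t)-s(t)X$. The matrix $(X_{ll'})$ in the basis $(e_l)$ is real and symmetric. The function $Ph$ solves the equation with $W=0$, with $u=h$ and $\partial_\nu u=\Sigma h$ at $t=0$. Fix $t_*>0$ such that $P(t_*)$ is invertible on $V_L$ and on each $\mathcal E_j$, and
$$|X_{ll'}|\lesssim e^{-2(|l|+|l'|)t_*}.\tag{2.5}$$
By analyticity, every small $t_*$ outside a countable set will do. If $X=0$, smallness is not needed.

The operator $Z=-P'(t_*)P(t_*)^{-1}$ is symmetric, because $P^TP'-P'^TP$ is constant and vanishes at $t=0$. By (2.2), $Z-|\partial_\theta|$ is compact on $L^2$. On $0<t<t_*$, with the boundary conditions $u(0)=0$ and $u_t(t_*)+Zu(t_*)=0$, the Green operator $G$ has kernel
$$G(t,t')=s(t_<)f(t_>)-s(t)Xs(t'),\tag{2.6}$$
where $t_<=\min(t,t')$ and $t_>=\max(t,t')$. The first term is the Green kernel of the empty disk.

Fix $t_0\in(0,t_*)$, and put $\mathcal C=(t_0,t_*)\times\mathbb T$ and $\mathcal H=H^1(\mathcal C)$. Then $P:L^2(\mathbb T)\to\mathcal H$ and $G:\mathcal H'\to\mathcal H$ are bounded. A bounded potential $W$ on $\mathcal C$ and a symmetric operator $E:H^{1/2}\to H^{-1/2}$ define a perturbation $U=W+E:\mathcal H\to\mathcal H'$ by
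$$\langle Uu,v\rangle=\int_{\mathcal C}Wuv+\langle Eu(t_*),v(t_*)\rangle.$$

For a low cluster let $\sigma$ be its eigenvalue. For $\mathcal E_j$ let $\sigma\in\mathbb C$ with $|\sigma-j|\le1/4$. Let $(\Sigma-\sigma)_\perp^{-1}$ be the inverse on $\mathcal E_\gamma^\perp$, extended by zero. It is bounded uniformly in $\gamma$ and $\sigma$. With $P_\gamma=P|_{\mathcal E_\gamma}$ and $U$ small, put
$$G_{\gamma,\sigma}=G+P(\Sigma-\sigma)_\perp^{-1}P^T,\qquad M_\gamma(\sigma)=P_\gamma^TU(1+G_{\gamma,\sigma}U)^{-1}P_\gamma.\tag{2.7}$$

For a low cluster define $F_\gamma(U)=M_\gamma(\sigma)$. For a high cluster let $\Delta_j=\sigma_j^s-\sigma_j^c$ and $N=\int_0^1M_j'(\sigma_j^c+r\Delta_j)\,dr$. Cauchy's estimate gives $N=O(\|U\|^2)$, uniformly in $j$. Define
$$F_j(U)=M_j(\sigma_j^c)-\Delta_j\begin{pmatrix}0&0\\0&\vartheta\end{pmatrix},\qquad\vartheta=\frac{N_{12}^2}{N_{11}-1}-N_{22}.$$

For an index $n$, let $Z_n:u(t_*)\mapsto-u_t(t_*)$ be the Dirichlet-to-Neumann operator of the disk $B_*=\{|x|<e^{-t_*}\}$, when that Dirichlet problem is uniquely solvable.

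**Lemma 2.2.** Let $n$ be an index with $W=0$ for $t<t_0$ and $Z_n=Z+E$, and let $U=W|_{\mathcal C}+E$. If $\|U\|$ is small and $F_\gamma(U)=0$ for all $\gamma$, then $n$ is nonresonant and $\Lambda_n$ has the same eigenvalues as $\Sigma$, with multiplicities.

**Proof.** The Dirichlet problem with data $h$ is equivalent to $u=Ph-GUu$. It is uniquely solvable, and $\Lambda_nh=\Sigma h+P^TUu$. Thus $\|\Lambda_n-\Sigma\|\lesssim\|U\|$. The clusters are separated by a fixed spectral gap, so $\Lambda_n$ has exactly $\dim\mathcal E_\gamma$ eigenvalues near each cluster and no others. It remains to identify them.

Given $h\in\mathcal E_\gamma$, solve $u=Ph-G_{\gamma,\sigma}Uu$. Then $u$ is the Dirichlet solution with data $\tilde h=h-(\Sigma-\sigma)_\perp^{-1}P^TUu$. The map $h\mapsto\tilde h$ is injective, and
$$(\Lambda_n-\sigma)\tilde h=(\Sigma-\sigma+M_\gamma(\sigma))h.$$
For a low cluster, or a high cluster with $\Delta_j=0$, the matrix on the right vanishes at the eigenvalue of $\Sigma$. Otherwise its values at $\sigma_j^c$ and $\sigma_j^s$ are
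$$\Delta_j\begin{pmatrix}0&0\\0&1+\vartheta\end{pmatrix}\quad\text{and}\quad\Delta_j\begin{pmatrix}N_{11}-1&N_{12}\\N_{12}&N_{22}+\vartheta\end{pmatrix}.$$
Both are singular. $\Box$

We will solve $F(U)=(F_\gamma(U))_\gamma=0$ in the following space. Put
$$\kappa_j=e^{-jt_0-2\sqrt j}.$$
For a family $y=(y_\gamma)$ of symmetric matrices on the clusters, write the high blocks as
$$y_j=\kappa_j^2\left[-y_j^0I+j^7\begin{pmatrix}y_j^1&y_j^2\\y_j^2&-y_j^1\end{pmatrix}\right].$$
Let $\mathcal Y$ be the Banach space given by the supremum norm of the low blocks and the coordinates $y_j^0,y_j^1,y_j^2$. Let $\mathcal Y_0$ be the subspace where the coordinates tend to zero.

For $\eta>0$, let $\mathcal Z_\eta$ consist of the perturbations $z=W+E$ with $W=0$ for $t<t_0+\eta$, normed by $\|W\|_\infty+\|E\|$. By (2.2), $(\mathcal Lz)_\gamma=P_\gamma^TzP_\gamma$ defines a bounded map $\mathcal L:\mathcal Z_\eta\to\mathcal Y_0$.

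**Lemma 2.3.** $\mathcal L(C_c^\infty(\mathcal C))$ is dense in $\mathcal Y_0$.

**Proof.** A real functional annihilating the range is given by a real symmetric matrix $S=\bigoplus S_\gamma$ with $|S_j|\lesssim\kappa_j^{-2}$. Write $\operatorname{dg}$ for the restriction of an integral kernel on $\mathbb T^2$ to the diagonal. Then
$$\operatorname{dg}(P(t)SP(t)^T)=0\tag{2.8}$$
for $t_0<t<t_*$. By (2.2) and (2.5), the series converges locally uniformly in the strip $t_0<\operatorname{Re}t<t_*$, so (2.8) holds there. All matrices below are block diagonal with respect to $V_L\oplus\bigoplus_j\mathcal E_j$.

We first claim that $\operatorname{dg}(fS'f)=0$ implies $S'=0$, for any such symmetric $S'$ with $|S'_j|\lesssim\kappa_j^{-2}$. The hypothesis says that, for each $m$,
$$\sum_{l+l'=m}c_{ll'}J_l(kr)J_{l'}(kr)e^{im\theta}=0,$$
where $c_{ll'}=c_{l'l}$ are nonzero multiples of the entries of $S'$.

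- For $m=0$, the series converges locally uniformly for complex $|r|<e^{-t_0}$. Since $J_l^2$ vanishes to order $2|l|$ at zero, the coefficients vanish.
- For $m\ne0$, the sum is finite. By Bessel's integral it equals $\iint e^{ikx\cdot(d+d')}q(d,d')$, integrated over unit vectors $d,d'$. Here $q$ is a symmetric trigonometric polynomial whose coefficients are nonzero multiples of the $c_{ll'}$. Off a null set, $(d,d')\mapsto d+d'$ is a local diffeomorphism which identifies only $(d,d')$ and $(d',d)$. Uniqueness of the Fourier transform gives $q=0$.

This proves the claim.

The monodromy of $Y_l$ gives
$$P(t+2\pi i\nu)=P(t)-2\pi i\nu f(t)\Upsilon X\qquad(\nu\in\mathbb Z),$$
where $\Upsilon$ is the positive multiplier $J_l(k)^2$. Insert this in (2.8), and apply the claim to the coefficients of $\nu^2$ and then of $\nu$. We get $XSX=0$ and $\Upsilon XS+SX\Upsilon=0$. Multiplying the second identity on the left by $SX$ gives $(XS)^T\Upsilon(XS)=0$, so $XS=0$. Now (2.8) reads $\operatorname{dg}(fSf)=0$, and $S=0$. $\Box$

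## 3. One correction step

In this section we construct the layers and compute their effect on $F$. The model, $t_*$ and $t_0$ are fixed. Put $a=e^{-t_0}$ and $t_1=(t_0+t_*)/2$.

Choose $0\le\chi\in C_c^\infty(0,1)$ with $\int\chi(r)e^{-r}dr=1$. Let $\tau_m=t_0+m^{-1/2}$, $I_m=[\tau_m,\tau_m+1/m]$ and
$$\chi_m(t)=me^{-\sqrt m}\chi(m(t-\tau_m)),\qquad\tilde\chi_m(t)=2me^{-2\sqrt m}\chi(2m(t-\tau_m)).$$
We use only $m\ge m_0$, where $m_0>2L$ is large; in particular $I_m\subset(t_0,t_1)$. The amplitudes and depths are chosen so that
$$e^{-\sqrt m-j\tau_m}=\kappa_j\Gamma_{jm},\qquad\Gamma_{jm}=\exp\big(-(\sqrt j-\sqrt m)^2/\sqrt m\big).$$
Call $m$ *near* $j$ if $|j-m|\le j^{4/5}$, and put $g_j(l)=\exp(-l^2/(2j^{3/2}))$. Then
$$\begin{aligned}\Gamma_{jm}^2&=g_j(j-m)+O(|j-m|/j)&&\text{if $m$ is near $j$},\\ \Gamma_{jm}&\lesssim\exp(-c(j+m)^{1/10})&&\text{otherwise}.\end{aligned}\tag{3.1}$$
Terms with $m$ not near $j$ are thus negligible even after multiplication by powers of $j+m$.

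Define $\psi_m^\pm=(\chi_m'\pm m\chi_m)/(2m)$ and
$$w_m=\frac{\chi_m''-m^2\chi_m}{2m}+\delta_m\chi_m=(\partial_t\mp m)\psi_m^\pm+\delta_m\chi_m.$$
For odd $m$ take $\delta_m=0$. For $m=2j$, write $P\cos j\theta=f_j^c\cos j\theta$ and $P\sin j\theta=f_j^s\sin j\theta$, and choose $\delta_m$ so that
$$\int w_{2j}f_j^cf_j^s\,dt=0.\tag{3.2}$$
By (2.2) and (2.5), the product $q=f_j^cf_j^s$ is positive for large $j$ and satisfies $q''=(m^2+O(1))q$. Hence $\delta_m=O(1/m)$.

For $j>L$ and $l=j\mp m$ we have
$$w_mf_j=(\partial_t+l)\varphi+\varrho,\qquad\varphi=\psi_m^\pm f_j,\qquad\varrho=\delta_m\chi_mf_j-(f_j'+jf_j)\psi_m^\pm,\tag{3.3}$$
with
$$\|\varphi\|_{L^1}+\|\chi_mf_j\|_{L^1}\lesssim\kappa_j\Gamma_{jm},\qquad\|\varrho\|_{L^1}\lesssim\kappa_j\Gamma_{jm}(j^{-1}+m^{-1}).\tag{3.4}$$

Let $\alpha,\beta\in\ell^\infty(\mathbb Z)$ be complex sequences with $\alpha_m=0$ for even $m$. Put
$$W_1=2\sum_{m\ge m_0}(\alpha_m\chi_m\cos m\theta+\beta_mw_m\sin m\theta),\qquad W_2=\sum_{m\ge m_0}\beta_m^2\big((\psi_m^+)^2+(\psi_m^-)^2\big).$$
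The potential $W_1$ has no first-order effect:
$$P_\gamma^TW_1P_\gamma=0\quad\text{for all }\gamma.\tag{3.5}$$
Indeed, a low cluster sees only frequencies up to $2L$. The cluster $\mathcal E_j$ sees only the term with $\sin2j\theta$, and (3.2) applies.

Write $u_\pm=f_je_{\pm j}$ and $\mathcal G_j=G_{j,\sigma_j^c}$. The next two lemmas are uniform on bounded sets of $(\alpha,\beta)$.

**Lemma 3.1.** As $j\to\infty$,
$$\langle W_1u_-,\mathcal G_jW_1u_+\rangle-\langle W_2u_+,u_-\rangle=\kappa_j^2\,(T_j+o(1)),$$
where, with $A_l,D_l,s_l,d_l$ evaluated at $t_0$,
$$T_j=\sum_lg_j(l)(\beta_{j-l}^2D_l+\alpha_{j-l}^2A_l)-\sum_{l,l'}X_{ll'}(\beta_{j-l}\beta_{j-l'}d_ld_{l'}+\alpha_{j-l}\alpha_{j-l'}s_ls_{l'}).\tag{3.6}$$

**Proof.** For $l=j\mp m$, the coefficient of $e_l$ in $W_1u_+$ is $(\alpha_m\chi_m\pm i\beta_mw_m)f_j$. The coefficient of $e_{-l}$ in $W_1u_-$ is $(\alpha_m\chi_m\mp i\beta_mw_m)f_j$. We treat in turn the three terms of $\mathcal G_j$ given by (2.6) and (2.7).

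*The empty disk.* Let $G_l^0=s_l(t_<)f_l(t_>)$. Since this kernel is symmetric, the first term contributes
$$\sum_m\sum_{l=j\mp m}\Big(\alpha_m^2\langle\chi_mf_j,G_l^0\chi_mf_j\rangle+\beta_m^2\langle w_mf_j,G_l^0w_mf_j\rangle\Big).$$
The Wronskian relation gives
$$(l-\partial_t)(l-\partial_{t'})G_l^0=\delta(t-t')+K_l,\qquad K_l=d_l(t_<)\,(f_l'-lf_l)(t_>).$$
By (2.2), on $[t_0,t_*]^2$,
$$\langle l\rangle(|G_l^0|+|K_l|)+|\nabla G_l^0|\lesssim e^{-|l||t-t'|}.\tag{3.7}$$
Also $\partial_{t_>}K_l=-lK_l-k^2e^{-2t_>}d_l(t_<)f_l(t_>)$ is bounded. From (3.3) and (3.4),
$$\langle w_mf_j,G_l^0w_mf_j\rangle=\int\varphi^2+\iint K_l\,\varphi(t)\varphi(t')+O\big(\kappa_j^2\Gamma_{jm}^2(j^{-1}+m^{-1})\big).$$
The terms $\beta_m^2\int\varphi^2$ add up to exactly $\langle W_2u_+,u_-\rangle$. The error terms, the remaining terms with $l=j+m$, and the remaining terms with $m$ not near $j$ add up to $O(\kappa_j^2j^{-1/5})$.

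Now let $l=j-m$ with $m$ near $j$. Both $(\int\varphi)^2$ and $(\int\chi_mf_j)^2$ equal $\kappa_j^2(g_j(l)+O(\langle l\rangle/j))$. On $I_m^2$ we have $K_l=D_l(t_<)+O(1/j)$ and $G_l^0=A_l(t_<)+O(1/j)$. Moreover,
$$\sum_{|l|\le j^{4/5}}\sup_{t\in I_{j-l}}\big(|D_l(t)-D_l(t_0)|+|A_l(t)-A_l(t_0)|\big)\to0.$$
Indeed, the leading terms in (2.4) contribute $O(j^{-1/2}\log j)$, and dominated convergence applies to the rest. This gives the first sum in (3.6).

*The term $-sXs$.* It contributes $-\sum X_{ll'}b_l^+b_{l'}^-$, where $b_l^\pm$ is the integral of $s_l$ against the coefficient of $e_{\pm l}$ in $W_1u_\pm$. By (3.3) and (3.4), $|b_l^\pm|\lesssim\kappa_je^{|l|t_*}$. For fixed $l$,
$$b_l^\pm=\kappa_j\big(\alpha_{j-l}s_l(t_0)\mp i\beta_{j-l}d_l(t_0)+o(1)\big).$$
By (2.5), dominated convergence applies. The mixed terms cancel because $X_{ll'}=X_{l'l}$, and we obtain the second sum.

*The resolvent term.* In the same way, the Fourier coefficients of $\kappa_j^{-1}P^TW_1u_\pm$ are $O(\langle l\rangle e^{-|l|t_0})$. These functions therefore lie in a compact subset of $L^2(\mathbb T)$. The operators $(\Sigma-\sigma_j^c)_\perp^{-1}$ are uniformly bounded and tend strongly to zero. So the contribution is $o(\kappa_j^2)$. $\Box$

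**Lemma 3.2.** We have $\|W_1u_\pm\|_{L^2}\lesssim j^3\kappa_j$. The function $v=\mathcal G_jW_1u_\pm$ satisfies
$$|v(t,\theta)|\lesssim\kappa_j(t-t_0)^{-2}\ \text{ on }\mathcal C,\qquad\|v(t_*)\|_{H^{1/2}}\lesssim\kappa_j.$$

**Proof.** The first bound follows from $|\chi_m|+|w_m|\lesssim m^2e^{-\sqrt m}$ and (3.1).

By the preceding proof, the last two terms of $\mathcal G_j$ contribute to $v$ Fourier coefficients of size $O(\kappa_je^{-c|l|})$. By (3.3), (3.4) and (3.7), the first term contributes
$$O\big(\kappa_j\Gamma_{jm}e^{-|l|\operatorname{dist}(t,I_m)}\big),\qquad m=|j-l|,$$
to the coefficient of $e_{\pm l}$. This proves the bound at $t_*$.

For large $j$ and $m$ near $j$, we have $I_m\subset(t_0,t_0+2j^{-1/2})$. If $t-t_0\ge4j^{-1/2}$, the sum over $l$ is therefore $O(\kappa_j/(t-t_0))$. Otherwise it is $O(j\kappa_j)$, and $j\lesssim(t-t_0)^{-2}$. $\Box$

The linearization of (3.6) is governed by three symbols. With all coefficients evaluated at $t_0$, they are
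$$\mathsf A(\omega)=\sum_l\Big(A_l-s_l\sum_{l'\equiv l\ (2)}X_{ll'}s_{l'}\Big)e^{il\omega},\qquad\mathsf D(\omega)=\sum_l\Big(D_l-d_l\sum_{l'}X_{ll'}d_{l'}\Big)e^{il\omega},$$
$$\Theta(\omega)=\mathsf D(\omega)-k^2a^2e^{i\omega}\mathsf A(\omega).$$
By (2.3) and (2.5), $\Theta\in C^\infty(\mathbb T)$. The addition theorem gives
$$\sum_lA_le^{il\omega}=-\frac\pi2Y_0\big(2ka|\sin(\omega/2)|\big)+\frac\pi2\sum_l\frac{Y_l(k)}{J_l(k)}J_l(ka)^2e^{il\omega}.\tag{3.8}$$
So $\mathsf A$ and $\mathsf D$ are smooth away from $\omega=0$. We need the following condition, which will be verified in Section 5 for each model that we use.

**(A0)** $\Theta(\omega)\ne0$ for $|\omega|\le\pi/2$, and $\mathsf D(\omega)\ne0$ for $\pi/4\le|\omega|\le\pi$.

**Lemma 3.3.** Assume (A0). There are real constants $c_1,c_2$ and a bounded holomorphic map $p^0\mapsto(\alpha,\beta)$, defined on a ball about zero in $\ell^\infty(\mathbb Z)$, with the following properties. The map is real for real $p^0$, and $\alpha_m=0$ exactly when $m$ is even. The functions $\tilde T_j=T_j-c_1\log j-c_2$ of $p^0$ are uniformly bounded, $\tilde T_j(0)\to0$, and
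$$|\tilde T_j'(0)p^0-p_j^0|\le\tfrac14\|p^0\|\quad\text{for large }j.$$

**Proof.** For $\Phi\in C^\infty(\mathbb T)$, let $[\Phi]$ be convolution with the Fourier coefficients of $\Phi$. Choose a smooth real even function $\phi$, equal to one for $|\omega|\le\pi/4$ and supported in $|\omega|<\pi/2$. Put
$$\mathsf H=k^2a^2e^{i\omega}\phi/\Theta,\qquad\tilde{\mathsf H}(\omega)=\mathsf H(\omega+\pi),\qquad\tilde p_m^0=(-1)^mp_m^0,$$
and define
$$\xi=\Big[\frac\phi\Theta+\frac{1-\phi}{\mathsf D}\Big]p^0-\Big[\frac{\tilde{\mathsf H}\mathsf A}{\mathsf D}\Big]\tilde p^0,\qquad\zeta=-[\mathsf H]p^0+[\tilde{\mathsf H}]\tilde p^0.$$
By (A0) the four symbols are smooth. Their Fourier coefficients are real, and $\zeta_m=0$ for even $m$. For small constants $\rho>0$ and $c$, and for $p^0$ in a sufficiently small ball, set
$$\beta_m=(1+c(-1)^m+\xi_m)^{1/2},\qquad\alpha_m=(\rho+\zeta_m)^{1/2}\ \ (m\text{ odd}),\qquad\alpha_m=0\ \ (m\text{ even}).$$

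The sums $\sum_{l\ge1}g_j(l)/l-\frac34\log j$ and $\sum_{l\ge1}(-1)^lg_j(l)/l$ converge as $j\to\infty$. So, by (2.4), at $p^0=0$ we have
$$T_j=c_1\log j+c_2+c_3(-1)^j+o(1).$$
The coefficient $c_3$ is analytic in $c$ and affine in $\rho$. At $c=\rho=0$ it vanishes, and $\partial_cc_3=\mathsf D(\pi)\ne0$. For each small $\rho$ we can thus choose $c=O(\rho)$ with $c_3=0$.

Let $\mathsf D_l,\mathsf A_l$ be the Fourier coefficients of $\mathsf D,\mathsf A$. Differentiate (3.6), and insert the factor $g_j$ in the summable terms at a cost of $o(1)$. This gives
$$T_j'(0)p^0=\sum_lg_j(l)(\mathsf D_l\xi_{j-l}+\mathsf A_l\zeta_{j-l})+(O(\rho)+o(1))\|p^0\|.\tag{3.9}$$
If $|b_l|\lesssim\langle l\rangle^{-1}$ and $q$ is rapidly decreasing, then
$$\|(g_jb)*q-g_j(b*q)\|_{\ell^1}\le\sum_{\nu,l}|q_\nu b_l|\,|g_j(l+\nu)-g_j(l)|\lesssim j^{-3/4}\log j+j^{-1/2}.$$
Here we used $|g_j'|\lesssim j^{-3/4}$ for $|l|\le\sqrt j$, and the bounded variation of $g_j$ for $|l|>\sqrt j$.

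We may therefore multiply the symbols in (3.9) before applying $g_j$. The resulting symbol acting on $p^0$ is
$$\mathsf D\phi/\Theta+1-\phi-\mathsf A\mathsf H=1,$$
and the one acting on $\tilde p^0$ is zero. Hence the sum in (3.9) equals $p_j^0+o(1)\|p^0\|$. Fix $\rho$ small to obtain the derivative bound.

Finally, the first sum in (3.6) is affine in $p^0$, and the second is uniformly bounded with bounded derivative. So the derivative bound also shows that $\tilde T_j$ is uniformly bounded. $\Box$

**Algorithm 3.1.** (One correction step) Let $p=(p^0,p^1,p^2)\in\ell^\infty(\mathbb Z)^3$ be small, and let $z\in\mathcal Z_\eta$.

**Step 1.** Obtain $\alpha,\beta$ from $p^0$ by Lemma 3.3, and form $W_1$ and $W_2$.

**Step 2.** Form
$$W_3=\sum_{m\ge m_0}\tilde\chi_m\Big(\frac{c_1\log m+c_2}{\sqrt{2\pi}\,m^{3/4}}+2m^7(p_m^1\cos2m\theta+p_m^2\sin2m\theta)\Big).$$
Output $U(\varepsilon,p,z)=\varepsilon W_1+\varepsilon^2(W_2+W_3+z)$.

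The series for $W_1,W_2,W_3$ converge with all derivatives. These potentials are smooth on $\mathbb R\times\mathbb T$ and are supported in $[t_0,t_1]\times\mathbb T$.

**Theorem 3.1.** Assume (A0). As $\varepsilon\to0$,
$$\varepsilon^{-2}F(U(\varepsilon,p,z))=Q(p)+\mathcal Lz+O(\varepsilon)\quad\text{in }\mathcal Y,\tag{3.10}$$
uniformly for complex $p$ in a ball about zero and complex $z$ in bounded subsets of $\mathcal Z_\eta$. All terms are holomorphic in $(p,z)$. The map $Q$ is bounded and $Q(0)\in\mathcal Y_0$. There is $J>m_0$ such that
$$|(Q'(0)p)_j^i-p_j^i|\le\tfrac12\|p\|\qquad(j>J,\ i=0,1,2).\tag{3.11}$$

**Proof.** Let $Q(p)$ be the coefficient of $\varepsilon^2$ in $F(U(\varepsilon,p,0))$. By (3.5), the expansion (3.10) holds for each fixed cluster. We need uniformity in $j$.

Let $\tilde M_j$ be $M_j(\sigma_j^c)$ with the two outer factors $P_j$ replaced by multiplication by $f_j$. By (2.5), $F_j-\tilde M_j$ is a holomorphic function of $U$ bounded by $Ce^{-3jt_*}=o(\kappa_j^2)$ on a fixed ball. Its Taylor coefficients and remainders are thus negligible, and it suffices to expand $\tilde M_j$.

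Let $u,u'\in\{u_+,u_-\}$, and put $v=\mathcal G_jUu$ and $v'=\mathcal G_jUu'$. Then
$$\langle U(1+\mathcal G_jU)^{-1}u,u'\rangle=\langle Uu,u'\rangle-\langle Uu',\mathcal G_jUu\rangle+\langle Uv,v'\rangle-\langle Uv',(1+\mathcal G_jU)^{-1}\mathcal G_jUv\rangle.$$
Put $U_2=W_2+W_3+z$. The layers of $W_2+W_3$ are $O(m^8e^{-2\sqrt m})$, and $z$ is supported away from $t_0$. Hence (3.1) gives
$$\|U_2u\|_{\mathcal H'}\lesssim j^{-3}\kappa_j.$$
With Lemma 3.2, this shows that
$$\langle Uu',\mathcal G_jUu\rangle=\varepsilon^2\langle W_1u',\mathcal G_jW_1u\rangle+O(\varepsilon^3\kappa_j^2).$$

The potential part of $U$ is $O(\varepsilon(t-t_0)^4)$, and $v=\varepsilon\mathcal G_jW_1u+\varepsilon^2\mathcal G_jU_2u$. Lemma 3.2 therefore gives
$$|\langle Uv,v'\rangle|\lesssim\varepsilon^3\kappa_j^2,\qquad\|Uv\|_{\mathcal H'}\lesssim\varepsilon^2\kappa_j.$$
So the whole Taylor remainder is $O(\varepsilon^3\kappa_j^2)$, as required.

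It remains to compute $Q$. For $m$ near $j$,
$$\int\tilde\chi_mf_j^2\,dt=\kappa_j^2\big(g_j(j-m)+O(\langle j-m\rangle/j)\big).$$
Also $\sum_lg_j(l)=\sqrt{2\pi}\,j^{3/4}+O(1)$. It follows that
$$\langle W_3u_+,u_-\rangle=\kappa_j^2\big(c_1\log j+c_2+O(j^{-3/20}\log j)\big).$$
Half the trace of a block is its value on the pair $(u_+,u_-)$. By Lemma 3.1,
$$Q(p)_j^0=\tilde T_j(p^0)+o(1).$$
Radial potentials do not contribute to the traceless part at this order. The term quadratic in $W_1$ is $O(j^6\kappa_j^2)$. Hence the term $m=j$ of $W_3$ gives
$$Q(p)_j^i=p_j^i+o(1)\qquad(i=1,2).$$

These estimates are uniform in $p$, so $Q$ is bounded and $Q(0)\in\mathcal Y_0$. A bounded map into $\mathcal Y$ with holomorphic coordinates is holomorphic. Cauchy's estimate for the $o(1)$ terms, together with Lemma 3.3, gives (3.11). $\Box$

## 4. Correction scheme for the Steklov spectrum

Estimate (3.11) controls all but finitely many clusters, and Lemma 2.3 controls the rest. We now combine them. All spaces in this section are real. Let $\mathcal P$ be the space of parameters $p$ supported in $j>J$.

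**Algorithm 4.1.** (Correction scheme)

**Step 1.** Choose a finite-dimensional space $\mathcal V_0\subset C_c^\infty(\mathcal C)$ such that
$$\mathcal K(p,z)=Q'(0)p+\mathcal Lz$$
is an isomorphism from $\mathcal P\times\mathcal V_0$ onto $\mathcal Y$.

**Step 2.** Choose $\delta>0$, less than half the radius of the ball in Theorem 3.1, so that
$$\|\mathcal K^{-1}\|\,\|Q'(p)-Q'(0)\|\le1/4\quad\text{for }\|p\|\le\delta.$$
Then choose $z_*\in C_c^\infty(\mathcal C)$ with $\|\mathcal K^{-1}(Q(0)+\mathcal Lz_*)\|\le\delta/4$.

**Step 3.** Given $\varepsilon$, a boundary operator $E$ and a potential $z'$ supported in $t>t_1$, start from zero and iterate
$$(p,z)\mapsto(p,z)-\varepsilon^{-2}\mathcal K^{-1}F\big(U(\varepsilon,p,z_*+z+z'+\varepsilon^{-2}E)\big).\tag{4.1}$$

**Theorem 4.1.** Assume (A0). There are $\varepsilon_0,\eta_0>0$ and an infinite-dimensional space $\mathcal V\subset C_c^\infty((t_1,t_*)\times\mathbb T)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $E$ be real and symmetric with $\|E\|\le\eta_0\varepsilon^2$, and let $z'\in\mathcal V$ with $\|z'\|_\infty\le\eta_0$. Then Algorithm 4.1 converges and yields a real smooth potential $W\ne0$, supported in $[t_0,t_*)\times\mathbb T$, such that
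$$F(W+E)=0,\qquad\|W\|_\infty\lesssim\varepsilon.$$
The map $z'\mapsto W$ is injective and continuous in the supremum norm. For $z'=0$, we have $\|W\|_{C^r}\le C_r\varepsilon$ for every $r$.

**Proof.** Let $\mathcal Y_J\subset\mathcal Y_0$ be the finite-dimensional space of families whose high blocks with $j>J$ vanish. By (3.11), the map $(p,y)\mapsto Q'(0)p+y$ is an isomorphism from $\mathcal P\times\mathcal Y_J$ onto $\mathcal Y$. By Lemma 2.3, a basis of $\mathcal Y_J$ can be approximated by elements of $\mathcal L(C_c^\infty(\mathcal C))$. Invertibility is an open condition, so Step 1 is possible. Step 2 is possible by the same lemma, since $Q(0)\in\mathcal Y_0$.

Now fix $\eta$ so that $\mathcal Z_\eta$ contains $\mathcal V_0$, $z_*$ and all bounded potentials supported in $t>t_1$. By Cauchy's estimate, the remainder in (3.10) has derivative $O(\varepsilon)$. For small $\varepsilon_0$ and $\eta_0$, the map (4.1) therefore has Lipschitz constant at most $1/2$ on the closed $\delta$-ball, and moves the origin by at most $\delta/2$. It has a fixed point, which depends continuously on $z'$. At the fixed point $F=0$. Let $W$ be the potential part of $U$ there.

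The bounds on $W$ follow from Algorithm 3.1. For large odd $m$, the coefficient of $\cos m\theta$ in $W$ equals $2\varepsilon\alpha_m\chi_m$ near $t_0$, so $W\ne0$.

Finally, choose $\mathcal V$ so that it meets the restrictions of $\mathcal V_0$ to $t>t_1$ only at zero. On $t>t_1$ we have $W=\varepsilon^2(z_*+z+z')$ with $z\in\mathcal V_0$. Thus $W$ determines $z'$. $\Box$

## 5. Invisible media and prescribed spectra

We now verify (A0) and prove the main results. Recall that $J_l(k)\ne0$ for all $l$.

**Theorem 5.1.** Let $0<r_0<1$, $r\in\mathbb N$ and $\delta>0$. There is a smooth nonresonant index $n\not\equiv1$ such that
$$\operatorname{supp}(n-1)\subset\{|x|<r_0\},\qquad\|n-1\|_{C^r}<\delta,\qquad\lambda_i(n)=\lambda_i(1)\quad\text{for all }i.$$

**Proof.** Take $\Sigma=\Lambda_1$, so that $X=0$, and let $a=e^{-t_0}\to0$. By (2.3),
$$a^{-2}\Theta(\omega)\to-\frac{ke^{i\omega}}{J_0(k)J_1(k)}$$
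uniformly in $\omega$. By (3.8), $\mathsf A=\log(1/a)+O(1)$ for $\pi/4\le|\omega|\le\pi$. Since $\mathsf D=\Theta+k^2a^2e^{i\omega}\mathsf A$, condition (A0) holds for small $a<r_0$.

Fix such an $a$ and an admissible $t_*>t_0$. Apply Theorem 4.1 with $E=0$ and $z'=0$. Put $n=1-k^{-2}e^{2t}W$ for $0<t<t_*$, and $n=1$ in $B_*$. Then $Z_n=Z$. For small $\varepsilon$, Lemma 2.2 gives the result. $\Box$

For a general spectrum, the diagonal model may fail (A0). We repair this by an orthogonal change of basis.

**Lemma 5.1.** Let $(\lambda_i)$ be a nonincreasing real sequence with
$$|\lambda_i-\lambda_i(1)|\le Ce^{-ci}\quad\text{for some }C,c>0.\tag{5.1}$$
There is a model with eigenvalues $-\lambda_i$ that satisfies (A0) for all sufficiently small $t_0$.

**Proof.** Let $\Sigma_0$ have the eigenvalues $-\lambda_1,-\lambda_{2j},-\lambda_{2j+1}$ on $1,\cos j\theta,\sin j\theta$. For large $j$ we have $\lambda_{2j}(1)=\lambda_{2j+1}(1)=f_j'(0)$, so $\Sigma_0$ is a model.

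Fix $\mu>0$. Put $\mathbf d=\sum_{|l|\le L}e_l$ and $\mathbf h=\Sigma_0\mathbf d-\mu e_0$. As $L\to\infty$,
$$\Big(\frac{\langle\mathbf d,\mathbf h\rangle}{L\|\mathbf d\|^2},\frac{\|\mathbf h\|^2}{L^2\|\mathbf d\|^2}\Big)\to\Big(\frac12,\frac13\Big).$$
The limit lies in the interior of the triangle with vertices $(0,0)$, $(\frac12,\frac14)$ and $(1,1)$. Hence, for large $L$, some real combination $\mathbf v$ of $1$, $\cos\lfloor L/2\rfloor\theta$ and $\cos L\theta$ satisfies
$$\|\mathbf v\|=\|\mathbf d\|,\qquad\langle\mathbf v,\Sigma_0\mathbf v\rangle=\langle\mathbf d,\mathbf h\rangle,\qquad\|\Sigma_0\mathbf v\|=\|\mathbf h\|.$$
The pairs $(\mathbf d,\mathbf h)$ and $(\mathbf v,\Sigma_0\mathbf v)$ have the same Gram matrix. So there is a real orthogonal map $O$ of the even part of $V_L$ with $O\mathbf d=\mathbf v$ and $O\mathbf h=\Sigma_0\mathbf v$. Extend it by the identity, and put $\Sigma=O^T\Sigma_0O$.

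This is a model with the required eigenvalues, and $(\Sigma-\Sigma_0)\mathbf d=-\mu e_0$. Therefore
$$\sum_{l,l'}X_{ll'}e^{il\omega}=-\mu+O(1).$$
Here and below, the constants are independent of $\mu$, provided $t_0$ is small depending on $\mu$.

As $t_0\to0$, we have $d_l\to1$ and $s_l\to0$. By (2.5) and dominated convergence,
$$\Theta=\sum_lR_le^{il\omega}+\mu+O(1),\qquad\mathsf A=\sum_lA_le^{il\omega}+O(1).$$
The power series of $J_l$ gives, for $l\ge1$,
$$R_l=-a^{2l}\big(2l+b_0+b_1/l+O(l^{-2})\big),\qquad R_{-l}=a^{2l}\big(b_2/l+O(l^{-2})\big),$$
with coefficients and remainders uniformly bounded for $1/2\le a<1$. Put $\varsigma=\omega+2it_0$, where $|\omega|\le\pi$. Summing the series gives
$$\Theta=2\varsigma^{-2}+\mu+O(|\varsigma|^{-1}).$$

If $|\omega|\ge2t_0$, then $\operatorname{Re}\varsigma^{-2}\ge0$. If $|\omega|<2t_0$ and $t_0$ is small, then $2|\varsigma|^{-2}\ge3\mu$. In both cases,
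$$|\Theta|\ge|\varsigma|^{-2}+\mu/2-C|\varsigma|^{-1}\ge\mu/2-C^2/4.$$

The coefficients of the last term in (3.8) are $-a^{2|l|}/(2|l|)+O(l^{-2})$. So $\mathsf A$, and hence $\mathsf D-\Theta$, is $O(1)$ for $\pi/4\le|\omega|\le\pi$. Taking $\mu$ large proves (A0). $\Box$

We must also realize the inner boundary operator $Z$ approximately by a true medium. The following auxiliary lemma uses a standard argument from control theory on Lie groups, see [14]. A related matching of finitely many boundary modes appears in [21].

**Lemma 5.2.** Let $n_0$ be an index whose Dirichlet problem in $B_*$ is uniquely solvable. Suppose $n_0=1$ on a disk $B'\Subset B_*$ of radius $r_1<1/k$. Let $Z$ be real and symmetric, with $Z-|\partial_\theta|$ compact on $L^2$. Then $Z$ is a limit, in the norm of operators $H^{1/2}\to H^{-1/2}$, of operators $Z_n$ for indices $n$ with $n-n_0\in C_c^\infty(B')$.

**Proof.** Use logarithmic coordinates centred in $B'$, with $t=0$ on $\partial B'$. The equation there is
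$$-u_{tt}-u_{\theta\theta}=qu,\qquad q=k^2r_1^2e^{-2t}n.$$
Let $Z'$ be the map $u(0)\mapsto-u_t(0)$ for $n=1$. We first approximate $Z'+\Xi$, where $\Xi$ is real and symmetric and $\Xi=\Pi_N\Xi\Pi_N$. Put $\Omega=N+\frac12$. Take $q=\Omega^2+v$ for $1<t<1+\ell$, and $n=1$ elsewhere in $B'$.

*Step 1: the propagating modes.* Consider the Hamiltonian system on the real part of $V_N$,
$$-y''=(\Omega^2+\partial_\theta^2)y+\Pi_N(vy).\tag{5.2}$$
For $v=0$ the flow is quasi-periodic, with solutions
$$y=\sum_\xi a_\xi e^{i\xi\cdot(t,\theta)},\qquad\xi=(\pm\sqrt{\Omega^2-l^2},\,l),\quad|l|\le N.$$
The points $\xi$ lie on a circle, so a nonzero sum $\xi+\xi'$ determines the unordered pair $\{\xi,\xi'\}$.

Let $\mathfrak h$ be the space of real quadratic forms spanned by the monomials $a_\xi a_{\xi'}$ with $\xi+\xi'\ne0$. Distinct exponentials are linearly independent. Hence each element of $\mathfrak h$ equals $\frac12\int vy^2$ for a real smooth $v$ supported in any given unit $t$-interval, with a bound independent of the interval. Relative to the free flow, the pulse $v/\nu$ has transfer matrix $I+H/\nu+O(\nu^{-2})$, where $H$ is the Hamiltonian matrix of this form. A train of $\nu$ such pulses gives $e^H+o(1)$.

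The Poisson bracket of $a_\xi^2$ and $a_{-\xi}^2$ is a nonzero multiple of $a_\xi a_{-\xi}$. So $\mathfrak h$ generates the symplectic Lie algebra, and every real symplectic matrix $S$ is a finite product of such exponentials $e^H$. Concatenate the corresponding trains, and choose $\ell$ so that the free flow over time $\ell$ is close to the identity. We obtain $v_\nu$ and $\ell_\nu\to\infty$ such that the transfer matrix over $[1,1+\ell_\nu]$ tends to $S$, and
$$\|v_\nu\|_\infty\to0,\qquad\int\sup_\theta|v_\nu|\,dt\le C.$$
By Gronwall's inequality, all intermediate transfer matrices are uniformly bounded.

The symplectic group acts transitively on Lagrangian subspaces. Choose $S$ so that the subspace $\{y'=-(Z'+\Xi)y\}$ at $t=0$, after transport to $t=1$, is mapped to $\{y'=-|\partial_\theta|y\}$.

*Step 2: the evanescent modes.* Let $u$ solve the full equation in $B'$ with trace $h$, and write $\|h\|$ for its $H^{1/2}$ norm. Split $u=y+w$ with $y=\Pi_Nu$. Put
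$$\mathsf y=\sup_{[1,1+\ell_\nu]}(|y|+|y'|),\qquad\eta_\nu^2=\int\sup_\theta|v_\nu|^2dt\to0.$$
The equation for $w$ is uniformly coercive because $\Omega<N+1$. Hence $\|w\|_{H^1}\lesssim\|h\|+\eta_\nu\mathsf y$ on the half-cylinder.

So $y$ solves (5.2) with the forcing $\Pi_N(v_\nu w)$, whose $L^1$ norm is $o(1)(\|h\|+\mathsf y)$. Regularity at the centre gives $y'=-(|\partial_\theta|+o(1))y$ at $t=1+\ell_\nu$. Variation of constants now gives
$$\mathsf y\lesssim|y(0)|+|y'(0)|+\|h\|,\qquad|y'(0)+(Z'+\Xi)y(0)|=o(1)(\|h\|+\mathsf y).$$
Thus $\mathsf y\lesssim\|h\|$ for large $\nu$. The Dirichlet problem is then uniquely solvable, and
$$-y'(0)=(Z'+\Xi)\Pi_Nh+o(\|h\|).$$

By coercivity, $w$ differs by $o(\|h\|)$ in $H^1$ from its value for $v=0$. When $v=0$ and $|l|>N$, the decaying solution in mode $l$, normalized at $t=0$, lies between zero and one. The corresponding solution for $n=1$ is at most $e^{-Nt}$. By Green's formula, their derivatives at zero differ by at most $\Omega^2e^{-N}/N$.

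Letting $\nu\to\infty$ and then $N\to\infty$, we approximate $Z'+\Xi$. The two jumps of $n$ can be smoothed while keeping $n$ positive, since the Dirichlet-to-Neumann operator is continuous under bounded $L^2$ convergence of $n$.

*Step 3: transport to $\partial B_*$.* Let $P_0$ send Dirichlet data on $\partial B_*$ to the trace on $\partial B'$ of the solution for $n_0$. Let $G_0$ be the Dirichlet Green operator for $n_0$ in $B_*$, restricted to $\partial B'$. Changing $Z'$ by $\Xi$ changes $Z_{n_0}$ by
$$P_0^T\,\Xi(1+G_0\Xi)^{-1}P_0.$$
This expression is continuous in $\Xi$ wherever the inverse exists.

Since $kr_1<1$, a solution vanishing on $\partial B'$ vanishes in $B'$, and hence everywhere by unique continuation. So $P_0$ is injective and $P_0^T$ has dense range. The symmetric operator $Z-Z_{n_0}$ is compact from $H^{1/2}$ to $H^{-1/2}$. It can therefore be approximated by $P_0^T\Xi_1P_0$, with $\Xi_1$ real, symmetric and supported on some $V_N$.

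Multiplying $\Xi_1$ by a number close to one, we make $1-G_0\Xi_1$ invertible. Apply Steps 1 and 2 to $\Xi=\Xi_1(1-G_0\Xi_1)^{-1}$, for which $\Xi(1+G_0\Xi)^{-1}=\Xi_1$. $\Box$

**Theorem 5.2.** For a nonincreasing real sequence $(\lambda_i)_{i\ge1}$, the following are equivalent.

1. There are $C,c>0$ such that $|\lambda_i-\lambda_i(1)|\le Ce^{-ci}$ for all $i$.
2. There is a nonresonant index $n$ with $\lambda_i(n)=\lambda_i$ for all $i$.
3. For every index $n_0$ and every compact set $K\subset B$, there is an infinite-dimensional family of nonresonant indices $n$ with
$$n-n_0\in C_c^\infty(B\setminus K),\qquad\lambda_i(n)=\lambda_i\quad\text{for all }i.$$

**Proof.** Statement 3 implies 2, and 2 implies 1 by Lemma 2.1. Assume 1, and take the model of Lemma 5.1.

Choose an admissible $t_*$ so small that $K\cup\operatorname{supp}(n_0-1)\subset B_*$. By strict domain monotonicity of Dirichlet eigenvalues, we can avoid countably many further values so that $Z_{n_0}$ exists. Choose $t_0<t_*$ satisfying (A0), and then fix a small $\varepsilon$ in Theorem 4.1.

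Take a small disk $B'\Subset B_*$ disjoint from $K\cup\operatorname{supp}(n_0-1)$. Lemma 5.2 gives an index $n_1$ with $n_1-n_0\in C_c^\infty(B')$, such that $E=Z_{n_1}-Z$ satisfies $\|E\|\le\eta_0\varepsilon^2$.

For each $z'$ in the ball of $\mathcal V$, let $W$ be given by Theorem 4.1. Put
$$n=n_1\ \text{ in }B_*,\qquad n=1-k^{-2}e^{2t}W\ \text{ in }B\setminus B_*.$$
Since $\varepsilon$ is small, $n$ is positive, and $n-n_0\in C_c^\infty(B\setminus K)$. By Lemma 2.2, $n$ is nonresonant and has the eigenvalues $\lambda_i$. The map $z'\mapsto n$ is continuous and injective. $\Box$

In particular, finitely many eigenvalues of any nonresonant index can be replaced by arbitrary real numbers, with arbitrary multiplicities, while all the others stay fixed. Taking $\lambda_i=\lambda_i(1)$ shows that any index can be given the spectrum of the empty disk without changing it on its scatterer. Among real positive indices of unrestricted contrast, the Steklov spectrum of a disk at one wavenumber therefore places no restriction on the medium in any compact subset.

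## References

[1] H. Bi, Y. Zhang, Y. Yang, Two-grid discretizations and a local finite element scheme for a non-selfadjoint Stekloff eigenvalue problem, Comput. Math. Appl. 79 (2020).

[2] E. Blåsten, O. Imanuvilov, M. Yamamoto, Stability and uniqueness for a two-dimensional inverse boundary value problem for less regular potentials, Inverse Probl. Imaging 9 (2015).

[3] A.-S. Bonnet-Ben Dhia, L. Chesnel, S. A. Nazarov, Non-scattering wavenumbers and far field invisibility for a finite set of incident/scattering directions, Inverse Problems 31 (2015).

[4] A. L. Bukhgeim, Recovering a potential from Cauchy data in the two-dimensional case, J. Inverse Ill-Posed Probl. 16 (2008).

[5] F. Cakoni, D. Colton, S. Meng, P. Monk, Stekloff eigenvalues in inverse scattering, SIAM J. Appl. Math. 76 (2016).

[6] B. Colbois, A. Girouard, C. Gordon, D. Sher, Some recent developments on the Steklov eigenvalue problem, Rev. Mat. Complut. 37 (2024).

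[7] Y. Colin de Verdière, Construction de laplaciens dont une partie finie du spectre est donnée, Ann. Sci. École Norm. Sup. 20 (1987).

[8] T. Daudé, N. Kamran, F. Nicoleau, Local Hölder stability in the inverse Steklov and Calderón problems for radial Schrödinger operators and quantified resonances, Ann. Henri Poincaré 25 (2024).

[9] T. Daudé, F. Macià, C. Meroño, F. Nicoleau, The spectrum of Dirichlet-to-Neumann maps for radial conductivities, arXiv:2510.22585.

[10] M. G. Gasymov, Spectral analysis of a class of second-order non-self-adjoint differential operators, Funct. Anal. Appl. 14 (1980).

[11] A. Girouard, I. Polterovich, Spectral geometry of the Steklov problem, J. Spectr. Theory 7 (2017).

[12] I. Harris, Approximation of the inverse scattering Steklov eigenvalues and the inverse spectral problem, arXiv:2006.10567.

[13] T. Hu, J. Shi, Q. Tang, Strictly convex Steklov-isospectral plane domains, arXiv:2608.10557.

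[14] V. Jurdjevic, H. J. Sussmann, Control systems on Lie groups, J. Differential Equations 12 (1972).

[15] J. Lagacé, S. St-Amant, Spectral invariants of Dirichlet-to-Neumann operators on surfaces, J. Spectr. Theory 11 (2021).

[16] J. Liu, Y. Liu, J. Sun, An inverse medium problem using Stekloff eigenvalues and a Bayesian approach, arXiv:1903.05787.

[17] J. Liu, J. Sun, T. Turner, Spectral indicator method for a non-selfadjoint Steklov eigenvalue problem, arXiv:1804.02582.

[18] J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954).

[19] G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

[20] Y. Zhang, H. Bi, Y. Yang, A multigrid correction scheme for a new Steklov eigenvalue problem in inverse scattering, arXiv:1806.05788.

[21] Corner nonscattering and sharp material regularity for transparent scatterers, arXiv:2612.50652.
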